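# A Short Proof of Error Accumulation in First-Order Methods with Inexact Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract** Devolder, Glineur and Nesterov proved that a first-order method with guarantee $O(LR^2/k^p+k^q\delta)$ under a $(\delta,L)$-oracle must have $q\ge p-1$. Their proof relies on the lower complexity bound for non-smooth optimization. We give a direct proof that uses no earlier lower bound and places no span restriction on the method. Every query is answered by its largest coordinate, and the objective function is written down once, after the run. We also derive the matching estimate for the fast gradient method and extend the theorem to randomized methods.

**Keywords** Convex optimization, inexact oracle, error accumulation, lower complexity bounds.

**Mathematics Subject Classification** 90C25, 90C60

## 1 Introduction

With exact information, fast gradient methods improve the convergence rate of smooth convex minimization from $O(1/k)$ to $O(1/k^2)$. Devolder, Glineur and Nesterov [5] showed that this improvement has a cost. If the oracle has accuracy $\delta$, the estimate for the gradient method acquires a term $\delta$, while that for the fast method acquires a term of order $k\delta$. Their main theorem [5, Theorem 6] says that no design avoids this effect: rate $k^{-p}$ and error term $k^q\delta$ are compatible only if $q\ge p-1$.

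The proof in [5] is a reduction to the lower bound of Nemirovski and Yudin [13] for non-smooth problems, and the difficulty lies in that bound. Its short textbook proofs [2,14] cover only methods that move in the span of past subgradients. For arbitrary deterministic methods, the standard tool is a resisting oracle. It builds the objective recursively during the run, and one must check that later choices respect earlier answers.

This paper removes that construction. We answer all queries by one rule, which is fixed in advance and has no memory. The answers are the pieces of a maximum of linear functions. After the run we delete half of the pieces, all of them unused. This lowers the optimal value and changes nothing that the method has seen.

In Section 2, we recall the inexact oracle and verify the one example we need. In Section 3, we prove the upper estimate for the fast gradient method [5, Theorems 4 and 5], so that both sides of the result are available in full. That proof condenses a known argument, and we claim no new idea for it. Section 4, which depends only on Section 2, contains the new proof of the main theorem. In Section 5, we compare it with earlier proofs and credit its ingredients.

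## 2 Inexact first-order oracle

### 2.1 Definition

Let $Q$ be a closed convex set in a finite-dimensional space $E$ with norm $\|\cdot\|$, and let $f$ be convex on $Q$. We consider the problem

$$f^*=\min_{x\in Q}f(x), \tag{1}$$

and assume that it has a solution $x^*$.

**Definition 1** ([5]) A *$(\delta,L)$-oracle* for $f$ returns, at each $y\in Q$, an affine function $\ell$ such that

$$0\le f(x)-\ell(x)\le \tfrac L2\|x-y\|^2+\delta\qquad\text{for all }x\in Q. \tag{2}$$

Returning $\ell$ is the same as returning the approximate value $\ell(y)$ and the approximate gradient $\nabla\ell$.

### 2.2 Example: a maximum of affine functions

Let $f$ be the maximum of a finite ordered list of $1$-Lipschitz affine functions, called its *pieces*. At a point $y$, return the first *active* piece, that is, the first piece $\ell$ with $\ell(y)=f(y)$. The function $f-\ell$ is nonnegative, is $2$-Lipschitz, and vanishes at $y$. Hence, for every $\delta>0$,

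$$0\le f(x)-\ell(x)\le 2\|x-y\|\le \tfrac1\delta\|x-y\|^2+\delta. \tag{3}$$

Thus this rule is a $(\delta,2/\delta)$-oracle. The idea of treating subgradients in this way is due to [5].

## 3 Fast gradient method with inexact oracle

In this section the norm is arbitrary. Let $d$ be continuous and $1$-strongly convex on $Q$, with minimizer $x_0$ and $d(x_0)=0$. Let $L_k>0$, and choose weights $a_0>0$ and $a_k\ge0$ such that

$$L_ka_k^2\le A_k:=a_0+\dots+a_k,\qquad k\ge0. \tag{4}$$

In the notation of [5], $a_k=\alpha_k/L_k$. Iteration $k\ge0$ of the method is as follows.

1. Obtain $\ell_k$ from a $(\delta_k,L_k)$-oracle at $x_k$.
2. Let $y_k$ minimize $\ell_k(x)+\frac{L_k}2\|x-x_k\|^2$ over $Q$.
3. Let $z_k$ minimize $\psi_k=d+\sum_{i=0}^ka_i\ell_i$ over $Q$, and write $\psi_k^*=\psi_k(z_k)$.
4. Set $x_{k+1}=(A_ky_k+a_{k+1}z_k)/A_{k+1}$.

Any $1$-strongly convex function $\psi$ with minimizer $z$ on $Q$ satisfies

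$$\psi(x)\ge\psi(z)+\tfrac12\|x-z\|^2,\qquad x\in Q. \tag{5}$$

Indeed, comparing $z$ with $(1-t)z+tx$ gives $\psi(z)\le(1-t)\psi(z)+t\psi(x)-\frac{t(1-t)}2\|x-z\|^2$. Subtract $\psi(z)$, divide by $t$, and let $t\downarrow0$.

**Theorem 1** ([5, Theorems 4 and 5]) *For all $k\ge0$,*

$$A_kf(y_k)-\sum_{i=0}^kA_i\delta_i\;\le\;\psi_k^*\;\le\;d(x^*)+A_kf^*.$$

*Proof* Put $A_{-1}=0$, $\psi_{-1}=d$ and $y_{-1}=z_{-1}=x_0$. Then Steps 3 and 4 also hold at index $-1$, with $\psi_{-1}^*=0$. For $k\ge0$, the point $w=(A_{k-1}y_{k-1}+a_kz_k)/A_k$ lies in $Q$ and satisfies $w-x_k=\frac{a_k}{A_k}(z_k-z_{k-1})$. By (2) and the minimality of $y_k$,

$$\begin{aligned}
A_k[f(y_k)-\delta_k]&\le A_k\big[\ell_k(w)+\tfrac{L_k}2\|w-x_k\|^2\big]\\
&\overset{(2),(4)}{\le} A_{k-1}f(y_{k-1})+a_k\ell_k(z_k)+\tfrac12\|z_k-z_{k-1}\|^2\\
&\overset{(5)}{\le} A_{k-1}f(y_{k-1})+\psi_k^*-\psi_{k-1}^*.
\end{aligned}$$

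Summation gives the left inequality. The right one follows from $\psi_k^*\le\psi_k(x^*)$ and $\ell_i(x^*)\le f^*$. □

This is Nesterov's estimate-function argument [15]. The comparison point $w$ is the iterate used in Tseng's variant of the method [16].

For constant $(\delta,L)$, the choice $a_k=\frac{k+1}{2L}$ gives $A_k=\frac{(k+1)(k+2)}{4L}$, and therefore

$$f(y_k)-f^*\le\frac{4L\,d(x^*)}{(k+1)(k+2)}+\frac{k+3}3\,\delta. \tag{6}$$

## 4 Necessity of error accumulation

### 4.1 The main theorem

From now on the norm is Euclidean, $x_0$ is the starting point, and $R=\|x_0-x^*\|$. A *first-order method* makes $k$ oracle calls and then outputs a point $\hat x_k\in Q$. Each query, and the output, may be any deterministic function of the preceding answers and of the data $E,Q,x_0,k,\delta,L,R$. As in [5], the objective is only required to have a $(\delta,L)$-oracle, and the constants below do not depend on the problem or its dimension.

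**Theorem 2** ([5, Theorem 6]) *Let $C_1,C_2>0$ and $p,q\in\mathbb R$. Suppose that, for all $k\ge1$ and all problems (1) with a $(\delta,L)$-oracle, a first-order method guarantees*

$$f(\hat x_k)-f^*\le\frac{C_1LR^2}{k^p}+C_2k^q\delta. \tag{7}$$

*Then $q\ge p-1$.*

*Proof* Fix $k$, let $n=2k+2$, and take $Q=E=\{x\in\mathbb R^n:\sum_i x^{(i)}=0\}$ with

$$x_0=0,\qquad R=\sqrt n,\qquad \delta=\frac1{2C_2k^q},\qquad L=\frac2\delta. \tag{8}$$

For $y\in E$, let $i(y)$ be the index of its first largest coordinate. That coordinate is nonnegative, because the coordinates sum to zero.

Run the method, answering each query $y$ with the linear function $x\mapsto x^{(i(y))}$. Call the $k$ queries and the output $\hat x_k$ the *visited* points. Choose a set $S$ of exactly $k+1$ indices that contains $i(y)$ for every visited $y$, and define

$$f(x)=\max\Big\{\max_{i\in S}x^{(i)},\,-1\Big\},$$

with the pieces listed by increasing index and the constant last.

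At each visited point $y$, the first active piece of $f$ is $x^{(i(y))}$. Hence our run is the run of the method on $f$ with the $(\delta,L)$-oracle (3), and $f(\hat x_k)\ge0$.

Let $x^*$ have coordinates $-1$ on $S$ and $+1$ on the other $k+1$ indices. Then $x^*\in E$, $\|x^*\|=R$ and $f(x^*)=-1=f^*$. So (7) gives

$$1\le f(\hat x_k)-f^*\le 8C_1C_2\,(k+1)\,k^{q-p}+\tfrac12 .$$

If $q<p-1$, the right-hand side tends to $\frac12$ as $k\to\infty$, a contradiction. □

In particular, $p=2$ forces $q\ge1$. Estimate (6), with $d(x)=\frac12\|x-x_0\|^2$ and $\hat x_k=y_{k-1}$, attains $(p,q)=(2,1)$.

*Remark 1* The proof uses (7) only for unconstrained problems. It is unchanged if $Q$ is any closed convex subset of $E$ containing the ball of radius $R$ about the origin, so it also covers methods that need a bounded feasible set. If each iteration makes up to $m$ oracle calls, with $m$ fixed, take $n=2mk+2$ and $|S|=mk+1$.

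*Remark 2* The answers in the proof are exact values and subgradients of a $1$-Lipschitz function. After rescaling, the same construction therefore proves the non-smooth lower bound itself. Every deterministic method with $k$ calls has error at least $MR/\sqrt{2k+2}$ on some $M$-Lipschitz convex function.

### 4.2 Randomized methods

The theorem of [5] concerns deterministic guarantees. Guarantees in expectation can be handled by a separate counting argument.

**Theorem 3** *The conclusion of Theorem 2 also holds if the method is randomized and (7) bounds the expected residual.*

*Proof* Fix $r>1$, let $n=\lceil k^r\rceil$ and $Q=E=\mathbb R^n$, and keep the choices (8). For $s\in\{-1,1\}^n$, equip $f_s(x)=\max_i|x^{(i)}-s^{(i)}|$ with the oracle (3). Its minimum is $0$, attained at the point $s$ of norm $R$.

Whatever $s$ is, each answer is one of the $4n$ functions $\pm x^{(i)}\pm1$. Once its random choices are fixed, the method thus has at most $(4n)^k$ possible outputs. An output $z$ satisfies $f_s(z)<1$ for at most one $s$, namely its sign vector. Averaging over $s$ and over the random choices, we obtain from (7)

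$$1-(4n)^k2^{-n}\le 4C_1C_2\,n\,k^{q-p}+\tfrac12 .$$

The left-hand side tends to $1$ as $k\to\infty$. Hence $p-q\le r$, and we let $r\downarrow1$. □

Bounding the information in each answer is a known technique. The finer estimates in [1,7] give the sharp order of the randomized non-smooth lower bound. Our crude count loses a logarithmic factor, which does not affect the exponents.

## 5 Comparison with other proofs

The simplest complete earlier proof of Theorem 2 that we know combines the reduction of [5] with the resisting oracle of [13]. Versions of that oracle are written out in [6] and [9, Proposition 2]. At query $t$, it proceeds as follows.

1. It selects a coordinate of largest modulus among those not yet used.
2. It chooses a sign for that coordinate according to the query.
3. It adds the signed coordinate as a new piece, and answers with the resulting intermediate function $f_t$.

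One then proves that pieces added after time $t$ do not exceed $f_t$ at query $t$, so that all the answers belong to the final function. The other standard route proves the bound under a span-type restriction and removes the restriction by adaptively chosen rotations (see [4, Section 2.4]).

The proof of Theorem 2 has no recursive construction, intermediate functions, adaptive signs or rotations. The difference comes from deleting pieces instead of adding them. An added piece may invalidate an earlier answer, so it must be chosen with care. Deleting a piece that was never returned cannot invalidate any answer.

The price is dimension $2k+1$ instead of $k+1$, and a factor $\sqrt2$ in Remark 2. We also choose the oracle, whereas [9] treats every local oracle. None of this weakens Theorem 2, whose hypothesis covers all dimensions and all $(\delta,L)$-oracles.

Several ingredients come from earlier work.

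- Inequality (3) and the balancing of $\delta$ against $L$ are from [5], and maxima of coordinates are the classical hard functions [13,14].
- The maximum of the returned affine functions is Kelley's cutting-plane model [11]. That a method cannot distinguish the objective from this model is the idea behind accuracy certificates [12]. Related recent results appear in [8].
- The coordinate functions on the zero-sum hyperplane are the vertices of a regular simplex, and a face with few vertices is far from the center. This fact underlies the lower bound for conditional gradient methods [10], and the same vectors are used in [3].

We are not aware of an earlier proof that combines these ingredients to dispense with the resisting oracle, although an argument this elementary may have been noticed before.
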